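# The Limits of Off-policy Evaluation without a Consistent Reward Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse propensity scoring (IPS) is minimax rate-optimal for off-policy evaluation when contexts are non-degenerate and the mean reward is an arbitrary bounded function. We determine how far this rate can be improved by convex side information that is too weak to yield a consistent reward model. Suppose the context distribution and logging policy are known, the noise variance is at most $\sigma^2\le1$, and the mean reward lies in a closed convex class of $[0,1]$-valued functions. If differences between actions cannot be learned uniformly over the class below a constant error, then some target policy with importance weights at most 2 has minimax mean squared error of order at least

$$\min\{\,n^{-1},\ \sigma n^{-3/4}+n^{-2}\,\}.$$

For every $n$ and $\sigma$, we construct such a problem in which this rate is achieved for every target policy. One fixed problem achieves it for all $n$ and $\sigma$, up to logarithmic factors. In these problems, doubly robust estimation with an independently trained model has worst-case error of order at least $1/n$, however much data the model is trained on.

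## 1 Introduction

In a contextual bandit log, each record holds a context, the action taken by a *logging policy*, and the reward of that action. *Off-policy evaluation* uses $n$ such records to estimate the expected reward of a *target policy*. IPS does this by reweighting the observed rewards. The doubly robust estimator (DR) [4] and SWITCH [15] also use a *reward model*, which predicts the reward from the context and the action.

Wang, Agarwal and Dudík [15] proved that, with non-degenerate contexts and large $n$, no estimator improves on the worst-case mean squared error (MSE) of IPS by more than a constant factor. Their lower bound has order $1/n$ even for deterministic rewards, unlike the bound for multi-armed bandits [8]. They interpret it as the difficulty of evaluation when no consistent reward model is available. Their proof, however, lets the mean reward be any function between zero and a given envelope. Many much smaller classes also admit no consistent model. *How well can policies be evaluated in such classes?*

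Robins and Ritov [13] gave an earlier asymptotic lower bound for unrestricted rewards. Ma et al. [10] found the minimax rate at every sample size for multi-armed bandits with bounded rewards. The closest work on restricted classes is by Mou, Wainwright and Bartlett [11]. They bound the excess MSE of a two-stage DR estimator by the squared error of its reward model divided by $n$. They also prove lower bounds with a penalty for samples that are small relative to the complexity of the class. These results suggest that an unlearnable reward always costs order $1/n$. We show that, for convex classes, this is true exactly when the noise level is of order $n^{-1/4}$ or larger. Our contributions are as follows.

1. We prove a lower bound for the hardest target policy that holds for every closed convex class of bounded rewards, every context distribution and logging policy, and every sample size. It depends on the class only through the error below which its rewards cannot be learned.
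2. We construct problems that attain this bound up to a universal constant. With deterministic rewards, every policy is evaluated with MSE $O(n^{-2})$, although no amount of data yields a uniformly accurate reward model.
3. We find the corresponding sharp rate under Gaussian noise, which is $\sigma/n+n^{-2}$.

**Symbols and notations.** Contexts $x$ lie in a standard Borel space and have law $\mathcal D_x$. The action set is finite. The logging and target policies are $\mu$ and $\pi$, and $\rho=\pi/\mu$ is the importance weight. We write $z=(x,a)$, $\langle f,g\rangle=\mathbb E_\mu[f(z)g(z)]$ and $\|f\|_1=\mathbb E_\mu|f(z)|$. If the mean reward is $f$, the value of $\pi$ is $v^\pi=\langle\rho,f\rangle$. The part of $f$ that distinguishes between actions is

$$f^\circ(x,a)=f(x,a)-\sum_{a'}\mu(a'|x)f(x,a').$$

The map $f\mapsto f^\circ$ is an orthogonal projection in $L_2(\mu)$. The letters $c,C$ denote positive universal constants that may change from line to line.

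## 2 Main results

We state and discuss the results here. The appendices contain the proofs.

### 2.1 The limit of evaluation without a consistent reward model

As in [15], we fix $\mathcal D_x$, $\mu$ and $\pi$, and estimators may depend on all three. Let $\mathcal F$ be a class of $[0,1]$-valued functions of $z$, and define

$$\mathcal R(\sigma,\mathcal F)=\big\{\mathcal D(r|z):\ \mathbb E_{\mathcal D}[r|\cdot]\in\mathcal F,\ \operatorname{Var}_{\mathcal D}[r|z]\le\sigma^2\text{ for all }z\big\}.$$

When $\mathcal F$ contains all such functions, this is the class of [15] with $R_{\max}\equiv1$ and constant $\sigma$. The minimax risks for a given policy and for the hardest well-covered policy are

$$R_n(\pi)=\inf_{\hat v}\sup_{\mathcal D\in\mathcal R(\sigma,\mathcal F)}\mathbb E(\hat v-v^\pi)^2,\qquad \bar R_n=\sup_{\pi:\ \pi\le2\mu}R_n(\pi).$$

The supremum over $\pi$ is needed because $\mathcal F$ may determine the value of a particular policy. IPS always gives $\bar R_n\le4/n$ for $\sigma\le1$.

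We measure the failure of reward modeling by

$$\Delta=\inf_{N\ge1}\ \inf_{\hat r}\ \sup_{f\in\mathcal F}\ \mathbb E\,\|(\hat r-f)^\circ\|_1,$$

where $\hat r$ is a bounded function learned from $N$ noiseless records $(z_i,f(z_i))$. Thus $\Delta>0$ says that no learner is uniformly consistent for the differences between actions. Let

$$\Psi(n,\sigma)=\min\{\,n^{-1},\ \sigma n^{-3/4}+n^{-2}\,\}.$$

**Theorem 1 (Lower bound).** *Let $\mathcal D_x$ and $\mu$ be arbitrary, and let $\mathcal F$ be convex and closed in $L_1(\mu)$. For all $n\ge1$ and $\sigma\in[0,1]$,*

$$\bar R_n\ \ge\ c\,\Delta^2\,\Psi(n,\sigma).$$

The bound has three regimes.

| Noise level | Order of $\Psi$ |
|---|---|
| $n^{-1/4}\le\sigma\le1$ | $n^{-1}$ |
| $n^{-5/4}\le\sigma\le n^{-1/4}$ | $\sigma n^{-3/4}$ |
| $0\le\sigma\le n^{-5/4}$ | $n^{-2}$ |

In the first regime the bound is $c\Delta^2/n$, and it does not shrink with $\sigma$. So, for the hardest policy, the optimality of IPS extends from the class of all functions to every closed convex class with constant $\Delta$. By comparison, DR with a perfect model and exact integration over $\mathcal D_x$ has MSE at most $2\sigma^2/n$.

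The proof starts from the idea in [13, 15] that a randomly chosen reward function acts like noise. In a general convex class we have no control over the distribution of this apparent noise. We show that it is either smooth enough to conceal a shift in the mean, or has a tail whose frequency the true noise can alter at little cost in variance.

### 2.2 Attaining the limit with a median estimator

Let $q$ be a distribution on the positive integers with $q(1)\ge1/2$. A context is $x=(K,x_1,x_2,\dots)$, where $K\sim q$. Given $K$, the reciprocals $1/x_j$ are independent and uniform on $\{\pm1,\dots,\pm K\}$. There are two actions $a=\pm1$, logged uniformly, so every policy has $\rho\le2$. The class is

$$\mathcal F=\Big\{f_\theta(x,a)=\tfrac12+\tfrac a2\sum_j\theta_jx_j\ :\ \sum_j|\theta_j|\le1\Big\}.\tag{1}$$

The features $x_j$ are orthogonal and have equal $L_2$ norms, at most 1. Hence $\mathcal F$ is closed as well as convex, and Bessel's inequality gives

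$$v^\pi=\tfrac12+\tfrac12\sum_j\lambda_j\theta_j,\qquad \lambda_j=\mathbb E\big[(\pi(1|x)-\pi(-1|x))\,x_j\big],\qquad\sum_j\lambda_j^2\le1.$$

Our estimator has an integer parameter $k$.

1. Keep the records with $K=k$. If there are fewer than 25, output $1/2$. Otherwise form five folds of a common size $N$, discarding at most four records.
2. Set $y_i=a_i(2r_i-1)+5Z_i/k$, where the $Z_i$ are independent standard Cauchy variables.
3. Let $B=\lceil\lfloor N/5\rfloor/k\rceil$ and $J=\{j:|\lambda_j|>1/n\}$, so that $|J|\le n^2$. Within a fold, for each $j\in J$, take the $5B$ records with the largest $|x_{ij}|$, breaking ties by index. Split them in index order into $B$ groups of five. Let $\hat\theta_j$ be the average of the group medians of $y_i/x_{ij}$.
4. Output the median over the five folds of $\frac12+\frac12\sum_{j\in J}\lambda_j\hat\theta_j$.

**Theorem 2 (Evaluation without learning).** *The problem (1) has the following properties.*

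*(i) $\Delta\ge1/4$.*

*(ii) For every $\pi$, DR with a bounded model trained on an independent log of any finite size has worst-case MSE at least $1/(16n)$, even when $\sigma=0$.*

*(iii) If $q(k)>0$ and $k\sigma n^{1/4}\le1$, then for every $\pi$ and every $\mathcal D\in\mathcal R(\sigma,\mathcal F)$, the estimator above satisfies*

$$\mathbb E(\hat v-v^\pi)^2\le C\Big(\frac1{nk\,q(k)}+\frac1{n^2q(k)^2}\Big).$$

**Corollary 1 (Sharp rate).** *For every $n\ge1$ and $\sigma\in[0,1]$, the infimum of $\bar R_n$ over all problems with $\mathcal F$ closed and convex and $\Delta\ge1/4$ is $\Theta(\Psi(n,\sigma))$. The single problem (1) with $q(2^i)=\frac1{(i+1)(i+2)}$, $i\ge0$, has $\bar R_n\le C\Psi(n,\sigma)\log^4(en)$ for all $n$ and $\sigma\in[0,1]$.*

*Proof.* Theorem 1 gives the lower bound. If $\sigma n^{1/4}>1$, use IPS. Otherwise take $k=\lfloor\min\{n,1/(\sigma n^{1/4})\}\rfloor$, let $q$ put mass $1/2$ on each of $1$ and $k$, and apply Theorem 2. For the second claim, round $k$ down to a power of two. ∎

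Heavy-tailed designs and medians are standard in sketching [3, 5], and ratios $y_i/x_{ij}$ are used for sparse recovery in [9]. Closest to our analysis, Larsen, Pagh and Tětek [7] show that a median of three sketches of size $s$ estimates $\sum_j\lambda_j\theta_j$ with MSE $O(\|\theta\|_{\ell_1}^2\|\lambda\|_{\ell_1}^2/s^2)$. To cover all policies, we need $\|\lambda\|_{\ell_2}$ in place of $\|\lambda\|_{\ell_1}$.

We must also handle noise whose skewness depends on the context, since it biases medians. Step 2 does this. After Cauchy noise of scale $\sigma n^{1/4}$ is added, the whole sample is within bounded $\chi^2$ divergence of a sample whose original rewards were deterministic.

**Gaussian noise.** The exponent $3/4$ comes from constraining only the variance of the noise. With Gaussian noise the limit is different.

**Theorem 3.** *Suppose that $r\sim N(f(z),\sigma^2)$ given $z$, with $f\in\mathcal F$ and $\sigma\in[0,1]$. Then Theorem 1 and Corollary 1 hold with $\Psi(n,\sigma)$ replaced by $\sigma/n+n^{-2}$.*

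## 3 Conclusion

We found the best accuracy with which all well-covered policies can be evaluated when a closed convex reward class cannot be learned. Above noise level $n^{-1/4}$, no such class improves on the rate of IPS. Below it, the gain can be as large as a factor of order $n$, and no larger. The gain comes from using the class directly, and DR with an independently fitted model cannot achieve it. Our example is designed to be extremal and uses the known context distribution. We do not claim that a given class of practical interest attains the limit.

## A Proof of Theorem 1

Assume $\Delta>0$. Any $h$ with $h=h^\circ$ and $|h|\le1$ defines a policy with weight $\rho=1+h\le2$.

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and use the same notation for random variables with these laws. The quantity $H^2$ is subadditive over products and does not increase under a common transformation. Total variation distance is at most $H$.

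### A.1 An oscillating sequence in the class

We use the fundamental theorem on Young measures [1, 14]. It says that any sequence of measurable maps $f_j$ from a probability space to a compact interval has a subsequence, and a probability kernel $\nu_z$, such that $\mathbb E\psi(z,f_j(z))\to\mathbb E\int\psi(z,y)\nu_z(dy)$. This holds for every bounded $\psi$ that is measurable in $z$ and continuous in $y$.

**Lemma 1.** *There are $f_0,f_1,\ldots\in\mathcal F$ and a kernel $\nu_z$ of centered laws on $[-1,1]$ such that the functions $g_j=f_j-f_0$ satisfy $\|g_j^\circ\|_1\ge\Delta/8$ for $j\ge1$, and*

$$\mathbb E_\mu\psi(z,g_j(z))\to\mathbb E_\mu\int\psi(z,y)\,\nu_z(dy)\tag{2}$$

*for every $\psi$ as above. In particular, $g_j\to0$ weakly in $L_2(\mu)$.*

*Proof.* Suppose $\mathcal F$ has a finite $\epsilon$-net $\{f_i\}$ in the seminorm $\|(\cdot)^\circ\|_1$. We use a minimum distance learner [16]. Put $h_{il}=(\operatorname{sign}((f_i-f_l)^\circ))^\circ$. Then $|\langle h_{il},g\rangle|\le\|g^\circ\|_1$ for all $g$, with equality at $g=f_i-f_l$.

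Estimate the finitely many numbers $\langle h_{il},f\rangle$ by sample averages, and let $\eta$ be the largest error. Select the net element that fits these estimates best in the maximum norm. It is within $2(\epsilon+\eta)$ of the net element nearest to $f$, and so within $3\epsilon+2\eta$ of $f$. Since $\mathbb E\eta\to0$ uniformly in $f$, we get $\Delta\le3\epsilon$.

Hence there is no finite $\Delta/4$-net, and $\mathcal F$ contains an infinite $\Delta/4$-separated sequence. Pass to a subsequence with a Young measure, and let $f_0(z)$ be the mean of that measure. Then $f_0$ is the weak limit of the subsequence, so $f_0\in\mathcal F$ by Mazur's lemma. Center the kernel. At most one index has $\|g_j^\circ\|_1<\Delta/8$, and we delete it. ∎

### A.2 Deterministic rewards

We first prove

$$\bar R_n\ge c\Delta^2/n^2.\tag{3}$$

The argument counts dimensions, in the spirit of lower bounds based on Bernstein numbers [6].

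Let $\tilde h_j=(\operatorname{sign}g_j^\circ)^\circ$. Pass to a subsequence with weak limit $\tilde h$, and put $h_j=(\tilde h_j-\tilde h)/4$. Then $1+h_j$ is the weight of a policy, $h_j\to0$ weakly, and $\liminf_j\langle h_j,g_j\rangle\ge\Delta/32$.

Choose $2n$ indices successively, each sufficiently large, and relabel them $1,\dots,2n$. The off-diagonal entries of the matrix $A_{jl}=\langle1+h_j,g_l\rangle$ can be made arbitrarily small, with all diagonal entries at least $\Delta/33$. We may therefore assume that its least singular value is at least $\Delta/40$.

Draw $\beta$ uniformly from $[0,1]^{2n}$ and use the deterministic reward $f_0+\frac1{2n}\sum_l\beta_lg_l\in\mathcal F$. The vector of the $2n$ policy values is a known vector plus $A\beta/(2n)$. If each value has an estimator with worst-case MSE at most $M$, inverting $A$ gives an estimator with

$$\mathbb E\|\hat\beta-\beta\|_2^2\le Cn^3M/\Delta^2.\tag{4}$$

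Condition on $z_1,\dots,z_n$ and on any randomization. The rewards reveal only $n$ linear functions of $\beta$. In suitable orthonormal coordinates $(\beta',\beta'')\in\mathbb R^n\times\mathbb R^n$, the estimator is thus a function of $\beta'$.

A vector in $\mathbb R^n$ with mean squared norm $nv$ has differential entropy at most $\frac n2\log(18v)$, by comparison with the Gaussian. Apply this to $\beta'-\mathbb E\beta'$ and to $\beta''-\hat\beta''$:

$$0=\mathrm h(\beta')+\mathrm h(\beta''|\beta')\le\frac n2\log\frac{18}{12}+\frac n2\log\frac{18\,\mathbb E\|\hat\beta-\beta\|_2^2}n.$$

So $\mathbb E\|\hat\beta-\beta\|_2^2\ge n/27$. Together with (4), this proves (3).

### A.3 Members of the class act as noise

From now on $\sigma>0$, and $(g_j)$ is the full sequence from Lemma 1, with $g_0=0$. Let $\alpha_l=1/(4l^2)$, so that $\sum_l\alpha_l<1/2$. Let $k$ be a positive multiple of 3. For an array $\mathbf y=(y_{il})_{i\le k,\,l\ge1}$ with entries in $[-1,1]$, define

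$$S(\mathbf y)=\frac1k\sum_{i=1}^k\sum_{l\ge1}\alpha_ly_{il}.$$

Arrays carry the product topology.

**Lemma 2.** *Let $u=f_0+\sum_j\beta_jg_j$ be a finite sum with $\beta_j\ge0$ and $\sum_j\beta_j\le1/2$. Let $\Gamma(z,\mathbf y)$ be a probability kernel on $\mathbb R$ that is weakly continuous in $\mathbf y$, has mean $u(z)+S(\mathbf y)$, and has variance at most $\sigma^2/2$. Define $\mathcal D^*(r|z)$ by drawing the entries of $\mathbf y$ independently from $\nu_z$, drawing from $\Gamma(z,\mathbf y)$, and adding independent $N(0,\sigma^2/2)$ noise.*

*For any policy with $\rho\le2$, an estimator with MSE at most $M$ throughout $\mathcal R(\sigma,\mathcal F)$ satisfies $\mathbb E_{\mathcal D^*}(\hat v-\langle\rho,u\rangle)^2\le M$.*

Note that the conditional variance of $\mathcal D^*$ may be far larger than $\sigma^2$.

*Proof.* Call a reward distribution *good* if the estimator has MSE at most $M$ under it. Consider a sequence of good distributions, each convolved with $N(0,\sigma^2/2)$. Suppose their values, and all probabilities $\mathbb P(z\in E,r\in E')$, converge to those of another such distribution. We claim that the limit is good.

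The densities of the $n$ records with respect to $(\mu\otimes\mathrm{Leb})^{\otimes n}$ are bounded by $\sigma^{-n}$ and integrate to 1, so they are bounded in $L_2$. Their integrals over rectangles converge, so they converge weakly in $L_2$. By truncation and monotone convergence, the expectation of any nonnegative function under the limit is at most the lower limit of its expectations. Apply this to $(\hat v-v^*)^2$, where $v^*$ is the limiting value. The triangle inequality for root mean squared error then proves the claim.

Enumerate the entries of $\mathbf y$ as $y_1,y_2,\dots$. At *stage $T$*, consider the distributions in which $y_1,\dots,y_T$ are drawn from $\nu_z$, while $y_t=g_{j_t}(z)$ for $t>T$. Here $(j_t)$ is any index sequence that is eventually zero.

All stage-0 distributions belong to $\mathcal R(\sigma,\mathcal F)$ by convexity, so they are good. After the Gaussian convolution, $\mathbb P(r\in E'|z,\mathbf y)$ is continuous in $\mathbf y$. Letting $j_{T+1}\to\infty$ and using (2) therefore shows that goodness passes from stage $T$ to stage $T+1$. Finally, set all $j_t=0$ and let $T\to\infty$. By dominated convergence the limit is $\mathcal D^*$, whose value is $\langle\rho,u\rangle$. ∎

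### A.4 Two ways to conceal a shift

In the next two lemmas, $\nu$ is a centered law on $[-1,1]$ with variance $s^2>0$. We write $\xi,\xi'$ for independent draws from $\nu$, and $\boldsymbol\xi$ for an array of independent draws. Fix $\gamma\ge1$ and put

$$b=4\gamma s\sqrt k\ \ge\ 4s.$$

**Lemma 3.** *If $\mathbb E[\xi^2\mathbf 1(|\xi|\le b)]\ge s^2/2$, then for every real $m$,*

$$H^2\big(S(\boldsymbol\xi)+m,\ S(\boldsymbol\xi)\big)\le C\gamma^9km^2/s^2.$$

*Proof.* We bound the Fisher information through the characteristic function; see [2] for related bounds. We have $\mathbb P(|\xi|\le b)\ge15/16$. Since $\xi$ is centered, $|\mathbb E[\xi\mathbf 1(|\xi|\le b)]|\le s^2/b\le s/4$. Hence

$$\mathbb E[(\xi-\xi')^2\mathbf 1(|\xi|,|\xi'|\le b)]\ge2\big(\tfrac{15}{32}-\tfrac1{16}\big)s^2\ge s^2/2.$$

Let $\phi$ be the characteristic function of $\xi$. Using $|\phi(\omega)|^2=\mathbb E\cos(\omega(\xi-\xi'))$ and $1-\cos t\ge t^2/3$ for $|t|\le2$, we obtain $|\phi(\omega)|\le e^{-\omega^2s^2/12}$ whenever $|\omega|b\le1$.

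The variable $Y=\sqrt k\,S(\boldsymbol\xi)/s$ has variance at most 1. Its characteristic function is $\Phi^3$, where $\Phi$ is the characteristic function of the contribution of $k/3$ rows. For $|\omega|\ge1$,

$$|\Phi(\omega)|\le\exp\Big(-\frac{\omega^2}{36}\sum_{l:\ l^2\ge\gamma|\omega|}\alpha_l^2\Big)\le\exp\Big(-c\sqrt{|\omega|/\gamma^3}\Big).$$

Thus $\int(1+\omega^2)|\Phi|\le C\gamma^9$. Since $|\Phi'|,|\Phi''|\le1$, the function $\Phi^3$ and its first two derivatives are bounded in modulus by $9|\Phi|$. Fourier inversion and two integrations by parts show that $Y$ has a $C^2$ density $p$ with $|p''(y)|\le C\gamma^9/(1+y^2)$.

Let $W(y)=\sup_{|t-y|\le1}|p''(t)|$, so that $\int W\le C\gamma^9$. Because $p\ge0$, Taylor's formula gives $|p'|\le p/h+hW/2$ for $0<h\le1$. Where $p>0$, take $h=\sqrt{p/(p+W)}$ to get $p'^2/p\le\frac94(p+W)$. Hence $I=\int p'^2/p\le C\gamma^9$.

Finally, Cauchy–Schwarz applied to $(\sqrt p)'$ gives $H^2(Y+t,Y)\le t^2I/4$. Take $t=m\sqrt k/s$. ∎

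**Lemma 4.** *If $\mathbb E[\xi^2\mathbf 1(\xi>b)]\ge s^2/4$ and $m\ge0$, there is a weakly continuous kernel $\Gamma(\mathbf y)$ with mean $S(\mathbf y)+m$ and variance at most $m/(2k)$, such that*

$$H^2\big(\mathbb E\,\Gamma(\boldsymbol\xi),\ S(\boldsymbol\xi)\big)\le Ckm^2/s^2.$$

*By reflection, the same holds for the lower tail and $m\le0$, with variance at most $|m|/(2k)$.*

*Proof.* Assume $m>0$. Let $\nu^*$ have density $\eta(y)=y\mathbf 1(y>b)/\mathbb E[\xi\mathbf 1(\xi>b)]$ with respect to $\nu$, and let $t>b$ be its mean. Then

$$\|\eta\|_{L_2(\nu)}=\frac t{\sqrt{\mathbb E[\xi^2\mathbf 1(\xi>b)]}}\le\frac{2t}s.$$

Put $\chi(y)=(1-2|y|/b)_+$, so that $\mathbb E\chi(\xi)\ge1/2$. Put $\epsilon_l=2m/(\alpha_lt)$, which is at most $m/(\alpha_ls)$. Let $L\ge0$ be the finite number of indices $l$ with $\epsilon_l\le1$.

We modify each row $(y_1,y_2,\dots)$ of the array independently, as follows.

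- Scan $l=1,\dots,L$, stopping at $l$ with probability $\chi(y_l)$.
- On stopping at $l$, replace $y_l$ by a draw from $\nu^*$ with probability $p_l(y_l)=m/(\alpha_l(t-y_l))$. Stopping implies $|y_l|<b/2$, so $0\le p_l(y_l)\le\epsilon_l\le1$. Output the weighted sum $\sum_i\alpha_iy_i$ of the resulting row.
- If the scan never stops, output $\sum_i\alpha_iy_i+m$.

Given any outcome of the scan, the weighted sum increases by $m$ in expectation. The increase is either deterministic or lies in $[0,1/2]$, so its variance is at most $m/2$. Let $\Gamma(\mathbf y)$ be the law of the average of the $k$ outputs. It has the stated mean and variance. It is weakly continuous because $\chi$ and $\chi p_l$ are continuous.

Now let the row have law $\nu^{\otimes\mathbb N}$, and put $A_l=\prod_{i<l}(1-\chi(y_i))$. Then $\mathbb EA_l^2\le\mathbb EA_l\le2^{1-l}$. On the event that the scan stops, the resulting row has sub-probability density

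$$\ell=1-A_{L+1}+\sum_{l\le L}A_l\Big(\mathbb E[\chi(\xi)p_l(\xi)]\,\eta(y_l)-\chi(y_l)p_l(y_l)\Big)$$

with respect to $\nu^{\otimes\mathbb N}$. The $l$-th summand has $L_2$ norm at most

$$2^{(1-l)/2}\epsilon_l(2t/s+1)\le2^{(1-l)/2}\,\frac{5m}{\alpha_ls},$$

and these bounds sum to at most $Cm/s$. Since $\epsilon_{L+1}>1$, we also have $\mathbb EA_{L+1}\le2^{-L}\epsilon_{L+1}^2\le Cm^2/s^2$.

Attach to the resulting row a flag that records whether the scan stopped. Compare it with an unmodified row whose flag always reads "stopped". The squared Hellinger distance is

$$\mathbb E(\sqrt\ell-1)^2+\mathbb EA_{L+1}\le\mathbb E(\ell-1)^2+\mathbb EA_{L+1}\le Cm^2/s^2.$$

The output is a function of the row and the flag. Summing over the $k$ rows proves the lemma. ∎

### A.5 Choosing the direction of the shift

Let $s^2(z)$ be the variance of $\nu_z$.

**Lemma 5.** *Let $d\ge1$ be an integer, and let $\bar s$ be a positive measurable function with $\bar s^2\ge\max\{s^2,1/d\}$. There are indices $j_1,\dots,j_d$ and signs $\varepsilon_i$ such that $w=d^{-1/2}\sum_i\varepsilon_ig_{j_i}$ satisfies*

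$$\|w^\circ\|_1\ge c\Delta,\qquad\mathbb E_\mu(w/\bar s)^{12}\le C.$$

*Proof.* Put $t_j=g_j^2/(d\bar s^2)\in[0,1]$. For any bounded $W\ge1$, the inequality $e^{t_j}\le1+2t_j$ and (2) give $\limsup_j\mathbb E_\mu[We^{t_j}]\le(1+2/d)\mathbb E_\mu W$. Choosing the indices successively, we can arrange that

$$\mathbb E_\mu\exp\Big(\sum_it_{j_i}\Big)\le(1+3/d)^d\le e^3.$$

Draw the signs uniformly. Khintchine's inequality gives $\mathbb E_\varepsilon\mathbb E_\mu(w/\bar s)^{12}\le C\,\mathbb E_\mu(\sum_it_{j_i})^6\le C$.

Let $G=\mathbb E_\mu\big[(d^{-1}\sum_i(g_{j_i}^\circ)^2)^{1/2}\big]$, which is at least $\Delta/8$. Khintchine's inequality gives $\mathbb E_\varepsilon\|w^\circ\|_1\ge G/\sqrt3$, and Minkowski's inequality gives $\mathbb E_\varepsilon\|w^\circ\|_1^2\le G^2$. By the Paley–Zygmund inequality, $\|w^\circ\|_1\ge G/(2\sqrt3)$ with probability at least $1/12$. By Markov's inequality, the moment bound holds, with a larger constant, with probability at least $23/24$. Some choice of signs satisfies both. ∎

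### A.6 Completing the proof

Take

$$k=3\lceil1/(\sigma n^{1/4})\rceil,\qquad d=nk,\qquad\bar s^2=\max\{s^2,1/d\},$$

and obtain $w$ from Lemma 5. For a small constant $\kappa\in(0,1/2]$, define

$$u^\pm=f_0+\frac\kappa d\sum_{i:\ \varepsilon_i=\pm1}g_{j_i},\qquad m=u^+-u^-=\frac{\kappa w}{\sqrt d},\qquad\gamma=\max\{1,|w|/\bar s\}.$$

We construct kernels $\Gamma^\pm$ for Lemma 2, with means $u^\pm+S(\mathbf y)$. Let $H_z^2$ be the squared Hellinger distance between the two resulting reward distributions at $z$. We use Lemmas 3 and 4 with $\nu=\nu_z$ and $\gamma=\gamma(z)$, and distinguish three cases.

*Case 1: $s^2<1/d$.* Let $\Gamma^\pm$ be point masses at their means. Since $d^2\sigma^2\ge n$, the Gaussian noise alone gives

$$H_z^2\le\frac{m^2}{2\sigma^2}\le\frac{\kappa^2\gamma^2}{d^2\sigma^2}\le\frac{\kappa^2\gamma^2}n.$$

*Case 2: $s^2\ge1/d$ and the hypothesis of Lemma 3 holds.* Again use point masses. Here $\bar s=s$, so $km^2/s^2\le\kappa^2\gamma^2/n$. Thus $H_z^2\le C\kappa^2\gamma^{11}/n$.

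*Case 3: $s^2\ge1/d$ and that hypothesis fails.* Then one tail beyond $b$ carries second moment at least $s^2/4$. This forces $b<1$, so $|w|\le\gamma s<1/(4\sqrt k)$. Consequently

$$\frac{|m|}{2k}\le\frac1{16k^2\sqrt n}\le\frac{\sigma^2}2.$$

If the upper tail qualifies, use a point mass for the hypothesis with the smaller mean. For the other hypothesis, use the kernel of Lemma 4 with shift $|m|$, translated by $\min\{u^+,u^-\}$. Otherwise use the reflected construction, starting from $\max\{u^+,u^-\}$. The display verifies the variance constraint, and Lemma 4 gives $H_z^2\le C\kappa^2\gamma^2/n$.

These constructions are given by measurable formulas in $\nu_z$, $u^\pm(z)$ and $\gamma(z)$. Since $\mathbb E_\mu\gamma^{11}\le C$, the two laws of the $n$ records have $H^2\le C\kappa^2$. Fix $\kappa$ so that their total variation distance is at most $1/2$.

Let $h=\frac12(\operatorname{sign}w^\circ)^\circ$. For one of the two policies with weights $\rho=1\pm h$, the values under the two hypotheses differ by

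$$|\langle\rho,m\rangle|\ge|\langle h,m\rangle|=\frac{\kappa\|w^\circ\|_1}{2\sqrt d}\ge\frac{c\Delta}{\sqrt{nk}}.$$

Le Cam's two-point bound and Lemma 2 now give

$$\bar R_n\ge\frac{c\Delta^2}{nk}\ge c\Delta^2\min\{n^{-1},\sigma n^{-3/4}\}.$$

Combining this with (3) proves Theorem 1. ∎

## B Proof of Theorem 2

### B.1 Parts (i) and (ii)

Let $f_j=\frac12+\frac12ax_j$, with deterministic rewards, and let $\phi_j=ax_j\mathbf 1(K=1)$. The functions $\phi_j$ are orthogonal and satisfy $|\phi_j|\le1$ and $\phi_j^\circ=\phi_j$. In particular, they tend weakly to zero.

Fix the contexts and actions of the training log, and the learner's randomization. Each training reward has finitely many possible values as $j$ varies. So the model $\hat r_j$ learned under $f_j$ ranges over a finite set of functions, and $\langle\phi_j,\hat r_j\rangle\to0$. Therefore

$$\|(f_j-\hat r_j)^\circ\|_1\ge\langle\phi_j,f_j-\hat r_j\rangle\to q(1)/2\ge1/4.$$

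Fatou's lemma over the training log proves (i).

Given the model, DR is the average of $n$ independent unbiased terms distributed as

$$Y_j=\rho\,(f_j-\hat r_j)+\sum_a\pi(a|x)\hat r_j(x,a).$$

The function $Y_j-\rho ax_j/2$ also ranges over a finite set. Hence $\langle\phi_j,Y_j\rangle\to\frac12\mathbb E_\mu[\rho\mathbf 1(K=1)]\ge1/4$. Since $\phi_j$ has mean zero and variance at most 1, we get $\liminf_j\operatorname{Var}Y_j\ge1/16$. Fatou's lemma proves (ii). The argument is unchanged if DR integrates its model term exactly over $\mathcal D_x$. ∎

### B.2 One fold with independent noise

We repeatedly use the following consequence of the union bound. Suppose independent variables each satisfy $\mathbb P(|X|>t)\le L/t$ for all $t>0$. The median of five of them exceeds $t$ in modulus with probability at most $10(L/t)^3$. The gap between the middle two of four exceeds $2t$ with probability at most $6(L/t)^2$. Therefore

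$$\mathbb E(\text{median of five})^2\le CL^2,\qquad\mathbb E(\text{middle gap of four})\le CL.\tag{5}$$

**Lemma 6.** *Consider $N\ge5$ independent contexts with $K=k$, and let $y_i=\sum_l\theta_lx_{il}+\eta_i$ with $\sum_l|\theta_l|\le1$. Suppose the $\eta_i$ are i.i.d., independent of the contexts, and satisfy $\mathbb P(k|\eta_i|>t)\le5/t$ for all $t>0$. Then the estimates in Step 3 satisfy*

$$\mathbb E\Big(\sum_{j\in J}\lambda_j(\hat\theta_j-\theta_j)\Big)^2\le C\Big(\frac1{Nk}+\frac1{N^2}\Big)\sum_{j\in J}\lambda_j^2.$$

*Proof.* Write $x_{ij}=\varepsilon_{ij}/\lceil kU_{ij}\rceil$, with independent uniform signs $\varepsilon_{ij}$ and independent uniform variables $U_{ij}\in(0,1)$. The error $e_j=\hat\theta_j-\theta_j$ is the average of $B$ medians of the variables

$$T_i=\frac{\sum_{l\ne j}\theta_lx_{il}+\eta_i}{x_{ij}}.$$

*Reduction to one coordinate.* For a function $F$ of $(\varepsilon,U,\eta)$, let $D_lF$ be half the difference between $F$ and its value after all signs in column $l$ are flipped. The operators $D_l$ are commuting orthogonal projections, and $D_je_j=e_j$. Therefore

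$$\mathbb E[e_je_l]=\mathbb E[(D_jD_le_j)(D_jD_le_l)]=\mathbb E[(D_le_j)(D_je_l)].$$

This is the identity behind the discrete Skorokhod isometry [12]. The square integrability it needs is verified below. The inequality $|uv|\le(u^2+v^2)/2$ now gives

$$\mathbb E\Big(\sum_{j\in J}\lambda_je_j\Big)^2\le\sum_{j\in J}\lambda_j^2\sum_{l\ge1}\mathbb E(D_le_j)^2.\tag{6}$$

*One median.* Fix $j$ and condition on $(U_{ij})_{i\le N}$, which fixes the groups. Let $L$ be the maximum of $1/(k|x_{ij}|)$ over the selected records.

Outside an event of probability at most $1/t$, we have $U_{il}\ge|\theta_l|/t$ for all $l\ne j$. The truncated variables $k\theta_lx_{il}\mathbf 1(U_{il}\ge|\theta_l|/t)$ are independent and symmetric, with variances at most $t|\theta_l|$. Chebyshev's inequality gives

$$\mathbb P\Big(k\Big|\sum_{l\ne j}\theta_lx_{il}\Big|>t\Big)\le2/t.$$

Thus $\mathbb P(|T_i|>t)\le CL/t$ for each selected record. By (5), a group median $M$ satisfies $\mathbb E(D_jM)^2=\mathbb EM^2\le CL^2$.

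For $l\ne j$, flip the five signs $\varepsilon_{il}$ of the group one at a time. Each intermediate configuration has the original distribution. As a function of $T_i$, the median is the projection onto the interval between the middle two of the other four values. The length $W$ of this interval is independent of $U_{il}$, and $\mathbb EW\le CL$ by (5).

One flip therefore changes the median by at most $\min\{2|\theta_l|L/U_{il},\,W\}$. Since $\int_0^\infty\min\{v/u,W\}^2\,du=2vW$, its expected squared effect is at most $C|\theta_l|L^2$. It follows that $\mathbb E(D_lM)^2\le C|\theta_l|L^2$. Summing over $l$, including $l=j$, gives

$$\sum_l\mathbb E(D_lM)^2\le CL^2.$$

*Averaging the medians.* For each $l$, the variables $D_lM$ of different groups are conditionally independent and centered. Removing the conditioning, we get $\sum_l\mathbb E(D_le_j)^2\le C\,\mathbb EL^2/B$.

Now $L\le1/k+U_{(5B)}$, where $U_{(5B)}$ is the $5B$-th smallest of $N$ uniform variables. Its second moment is at most $30B^2/N^2$. Since $N/(10k)\le B\le N/k+1$,

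$$\frac{\mathbb EL^2}B\le\frac2{k^2B}+\frac{60B}{N^2}\le C\Big(\frac1{Nk}+\frac1{N^2}\Big).$$

Substituting in (6) proves the lemma. ∎

### B.3 Arbitrary noise and part (iii)

Let $p$ be the standard Cauchy density. It satisfies $|p'|\le p$, $|p''|\le2p$ and $p(u-v)\le2(1+v^2)p(u)$. Using Taylor's formula for $|v|\le1$ and the triangle inequality for $|v|>1$, we obtain

$$|p(u-v)-p(u)+vp'(u)|\le6v^2p(u)\qquad\text{for all }u,v.\tag{7}$$

Condition on the values of $K$ in the log. Let $N_0$ be the number of retained records, and suppose $N_0\ge25$. For a retained record, write $a(2r-1)=\sum_j\theta_jx_j+\zeta$. Then $\mathbb E[\zeta|x]=0$ and $\mathbb E[\zeta^2|x]\le4\sigma^2$.

Let $P$ be the law of $(x,y)$ after Step 2, and let $Q$ be its law when $\zeta=0$. Apply (7) with $v=k\zeta/5$ and average over $\zeta$ given $x$. The linear term vanishes, so

$$\Big|\frac{dP}{dQ}-1\Big|\le\frac{24k^2\sigma^2}{25}\le\frac1{\sqrt n}.$$

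The likelihood ratio of a whole fold therefore has second moment at most $(1+1/n)^N\le e$ under $Q^{\otimes N}$.

Let $X=\sum_{j\in J}\lambda_j(\hat\theta_j-\theta_j)$ be the error of one fold. Lemma 6 applies under $Q^{\otimes N}$ and bounds its second moment by $V=C(1/(Nk)+1/N^2)$. By the Cauchy–Schwarz and Markov inequalities,

$$P^{\otimes N}(|X|>t)\le\sqrt{e\,Q^{\otimes N}(|X|>t)}\le\sqrt{eV}/t.$$

By (5), the median of the five fold errors has second moment at most $CV$. The coordinates outside $J$ contribute an error of at most $1/n$.

When $N_0<25$, the error is at most $1/2$. So in all cases the conditional MSE is at most

$$C\Big(\frac1{k(N_0+1)}+\frac1{(N_0+1)(N_0+2)}+\frac1{n^2}\Big).$$

Since $N_0\sim\mathrm{Bin}(n,q(k))$, we have $\mathbb E\frac1{N_0+1}\le\frac1{nq(k)}$ and $\mathbb E\frac1{(N_0+1)(N_0+2)}\le\frac1{n^2q(k)^2}$. This proves (iii). ∎

## C Proof of Theorem 3

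*Lower bound.* The bound (3) still holds, because an estimator can add Gaussian noise to deterministic rewards.

For $\sigma>0$, the proof of Lemma 2 applies to the Gaussian model if $\Gamma$ is a point mass and the added noise has variance $\sigma^2$. Repeat Section A.6 with point masses throughout, and with

$$k=3\lceil1/\sigma\rceil,\qquad d=nk,\qquad\bar s^2=\max\{s^2,1/k\}.$$

If $s^2\ge1/k$, then $b\ge4$, so Lemma 3 applies and $H_z^2\le C\kappa^2\gamma^{11}/n$. Otherwise,

$$H_z^2\le\frac{m^2}{4\sigma^2}\le\frac{\kappa^2\gamma^2}{nk^2\sigma^2}\le\frac{\kappa^2\gamma^2}n.$$

The two-point argument gives $\bar R_n\ge c\Delta^2/(nk)\ge c\Delta^2\sigma/n$.

*Upper bound.* Omit the Cauchy term in Step 2. The remaining noise is $N(0,4\sigma^2)$ and is independent of the context, so Lemma 6 applies directly whenever $k\sigma\le1$. The rest of Section B.3 gives the bound of Theorem 2(iii) under this condition. Take $k=\lfloor\min\{n,1/\sigma\}\rfloor$ and choose $q$ as in the proof of Corollary 1. ∎
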